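\documentclass[prl,reprint,amsmath,amssymb,amsfonts]{revtex4-1}

\newcommand*{\kin}{k_{in}}
\newcommand*{\kon}{k_{out}}
\newcommand*{\as}{\alpha_*}
\newcommand*{\E}{\mathbb{E}}

\begin{document}

\title{The detectability limit of network communities in a benchmark without misplaced vertices.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The detectability limit of the Girvan--Newman benchmark has been attributed to vertices that, by chance, have more neighbors in another group than in their own. We condition the benchmark with two equal groups on having no such vertex, and we determine the limit of the resulting ensemble when first the size and then the average degree $k$ diverge. Let the mean internal degree exceed the mean external one by $\alpha\sqrt{k}$. The ordinary benchmark is detectable for $\alpha>1$. We prove that in the conditioned one every algorithm has vanishing overlap with the native partition for $1\le\alpha\le\as=1.3442\ldots$, while an exponential-time algorithm reaches a positive overlap for $\alpha>\as$. Removing the misplaced vertices therefore makes detection harder. The constant solves an explicit equation, and it matches twice the magnitude of the Bray--Moore energy at which the metastable states of a spin glass become correlated.
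\end{abstract}

\maketitle

The benchmark of Girvan and Newman (GN) \cite{GN} tests a community detection algorithm by hiding a \emph{native} partition in a random network. We consider two groups of $n$ vertices each, with $N=2n$ and average degree $k$. The mixing parameter $\mu$ fixes the average external and internal degrees, $\langle\kon\rangle=\mu k$ and $\langle\kin\rangle=(1-\mu)k$. We write it as
\begin{equation}
\mu=\frac12\left(1-\frac{\alpha}{\sqrt k}\right),
\label{eq:mu}
\end{equation}
so that $\alpha$ is the average over the vertices of the \emph{margin} $(\kin-\kon)/\sqrt k$. In large networks, a partition correlated with the native one can be found exactly when $\alpha>1$. This was predicted in \cite{Decelle,NN} and proved in \cite{MNS,Massoulie}.

Floretta, Liechti, Flammini and De Los Rios \cite{FLFD} proposed an explanation for this limit. A typical instance contains \emph{misplaced} vertices, those with $\kin<\kon$. Moving them to the other group misplaces further vertices, and in their simulations the iterated relabeling erases the native partition at a value of $\mu$ of the form \eqref{eq:mu}. They concluded that algorithms fail beyond the limit because the native partition has ceased to be the actual community structure. This reading suggests a repair: keep only the instances in which no vertex needs relabeling. Here we ask how far the limit can be improved in this way. We find that it moves in the opposite direction, and we compute by how much.

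We call a partition \emph{stable} if $\kin\ge\kon$ at every vertex. The \emph{stable benchmark} is defined as follows. The native partition $\sigma\in\{\pm1\}^N$ is a uniformly random bisection. The network is uniform among the simple graphs that have $\lfloor(1-\mu)kn/2\rfloor$ edges inside each group, have $\lfloor\mu kn\rfloor$ edges between the groups, and make $\sigma$ stable. This is the GN benchmark conditioned on its edge counts and on stability. In particular $\mu$ is the mixing actually realized, and relabeling leaves $\sigma$ untouched.

The overlap of two partitions is $q(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. Let $q_{opt}$ be the largest value of $\E|q(\sigma,\hat\sigma)|$ over all algorithms that compute $\hat\sigma\in\{\pm1\}^N$ from the network. The algorithms may be randomized, may know $k$ and $\mu$, and may take any amount of time.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For real $\theta$ put
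\begin{equation}
R=\frac{\varphi(\theta)}{\Phi(\theta)},\quad A=\theta+R,\quad c=RA,\quad v=1-c .
\label{eq:def}
\end{equation}
A normal variable with mean $\theta$ and unit variance, conditioned to be positive, has mean $A$ and variance $v$. Since $A$ increases from $0$ to $\infty$ with $\theta$, we regard $\theta,R,c,v$ as functions of $A$. The function $c$ is decreasing, so the equation
\begin{equation}
\as=1+c(\as)
\label{eq:star}
\end{equation}
has a unique solution, $\as=1.3442\ldots$

\medskip
\noindent\textbf{Theorem.} \emph{Consider the stable benchmark with $\mu$ given by Eq.~\eqref{eq:mu} and $\alpha$ fixed.}

\emph{(i) If $1\le\alpha\le\as$, then}
\[
\lim_{k\to\infty}\limsup_{n\to\infty}q_{opt}=0 .
\]
\emph{Moreover, for every large $k$, with probability tending to one the network has at least $e^{0.12N}$ stable bisections with the same edge counts as the native one.}

\emph{(ii) If $\alpha>\as$, then}
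\[
\liminf_{k\to\infty}\liminf_{n\to\infty}q_{opt}>0 .
\]

The proof is given in full in the Supplementary Information (SI). In case (i) the normalized mutual information used in \cite{FLFD} also vanishes, whatever the number of clusters returned.

For $1<\alpha\le\as$ and large $k$ we can now compare two benchmarks with the same $k$ and $\mu$. In the ordinary one a fraction $\Phi(-\alpha)$ of the vertices, roughly $9\%$ to $16\%$, is misplaced, and the native partition is detectable. In the stable one no vertex is misplaced, and the native partition is undetectable. It is a valid community structure, but the network has exponentially many others that are equally likely to be the native one.

The origin of Eq.~\eqref{eq:star} is easiest to see on the detectable side. At large $k$ the margins follow the truncated normal law with mean $A=\alpha$, so their variance is $1-c$ instead of $1$. Let $W_j$ be the sum of $\sigma_i\sigma_{i'}$ over the oriented paths of length $j$, with endpoints $i$ and $i'$, divided by $Nk^{j/2}$. In the limit (see SI)
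\begin{equation}
W_{j+1}=\alpha W_j-c\,W_{j-1},\qquad W_0=1,\quad W_1=\alpha .
\label{eq:rec}
\end{equation}
The noise in a sum over the paths from one vertex is of order one on this scale. The signal outgrows it when the larger root of $\zeta^2-\alpha\zeta+c$ exceeds one, which for $\alpha\ge1$ means $\alpha>1+c$. The ordinary benchmark corresponds to $c=0$.

The harder task is to show that no other method does better. We count pairs of stable bisections in a random graph with no planted structure. Define
\begin{gather}
\Delta(A)=-\log\Phi(\theta)-R^2/2,\nonumber\\
J(A,\rho)=-\log\E\left[e^{-R(\xi+\xi')}\,;\ \xi>-A,\ \xi'>-A\right],\nonumber
\end{gather}
where $\xi,\xi'$ are standard normal variables with correlation $\rho$. Let $p_\pm=(1\pm q)/2$ and $I(q)=\sum_\pm p_\pm\log(2p_\pm)$. Relative to the squared expected number of stable bisections, the expected number of pairs with overlap $q$ is suppressed at an exponential rate of at least
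\begin{equation}
\begin{aligned}
G={}&I(q)+\frac{A_+^2+A_-^2}{4}-\frac{\alpha^2}{2}-2\Delta(\alpha)\\
&+p_+J(A_+,q)+p_-J(A_-,-q).
\end{aligned}
\label{eq:G}
\end{equation}
Here $A_+$ and $A_-$ are the mean margins of the vertices on which the two bisections agree and disagree. Part (i) rests on the following inequality.

\medskip
\noindent\textbf{Proposition.} \emph{If $1\le\alpha\le\as$, $0<q<1$, $A_\pm>0$ and $p_+A_++p_-A_-=\alpha$, then $G>0$.}
\medskip

At $\alpha=\as$ the term of order $q^2$ in the minimum of $G$ cancels. The proof must therefore be exact to that order and still control every overlap up to $q=1$. We obtain it from a Hermite expansion of $e^{-J}$, differential inequalities for the functions \eqref{eq:def}, and their values at eight points.

Two lines of earlier work are close to this result. Radicchi \cite{Radicchi} observed that well-defined communities can be harder to detect than ill-defined ones. His evidence was an approximate spectral calculation and simulations of particular algorithms, in an ensemble with correlated internal and external degrees. The Theorem proves an effect of this kind for all algorithms, with stability enforced at every vertex and with a sharp constant. (Giving all vertices identical internal and external degrees leads to a different model, studied in \cite{Brito}.)

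The second line concerns spin glasses. Bray and Moore \cite{BM} found, nonrigorously, that the metastable states of the Sherrington--Kirkpatrick model become correlated below an energy per spin of about $-0.672$, to be compared with $-\as/2=-0.6721\ldots$ Moment calculations for locally optimal partitions of random graphs were developed by Gamarnik and Li \cite{GL}, by Dandi, Gamarnik and Zdeborov\'a \cite{DGZ}, and by Minzer, Sah and Sawhney \cite{MSS}, and our count of pairs follows the same scheme. Those papers concern the existence of such partitions rather than the recovery of a planted one. In \cite{DGZ} the Bray--Moore energy, quoted as $-0.6725$, is obtained subject to the validity of numerical solutions of nonlinear systems. The Proposition reaches the exact endpoint without such an assumption. Passing from a second moment to a statement about a planted model is a known technique \cite{ACO,KZ,Banks}.

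We conclude that the functional form \eqref{eq:mu} of the limit survives the removal of all misplaced vertices, so relabeling cannot be its only cause. Several questions are left open. We have treated two groups and $\alpha\ge1$ only. We have shown that the overlap vanishes as $k\to\infty$, and not that it is exactly zero at a fixed degree. Finally, the algorithm behind (ii) takes exponential time, although we expect that a non-backtracking spectral method reaches the same threshold.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Information}

Throughout, $N\to\infty$ is taken first. We write $o_k(1)$ for a term that vanishes when $k\to\infty$ afterwards.

\subsection*{1. The ensemble and its first moment}

Let $m=kN/2+O(1)$ be the total number of edges. Under the null law $\mathbb P_0$, a multigraph is a list of $m$ independent uniform ordered pairs of vertices. A loop adds two to the internal degree. A bisection is \emph{admissible} if it is stable and has the three prescribed edge counts, and $Z$ is the number of admissible bisections. The planted law $\mathbb P$ is uniform on the pairs formed by a list and an admissible $\sigma$. Conditioned on the graph being simple, $\mathbb P$ is the stable benchmark.

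Take independent Poisson variables $\kin,\kon$ with means $(k+\beta\sqrt k\pm\theta\sqrt k)/2$, and let $P_k$ be their law conditioned on $\kin\ge\kon$. As $k\to\infty$, the variables $(\kin+\kon-k)/\sqrt k$ and $(\kin-\kon)/\sqrt k$ converge under $P_k$ to an $N(\beta,1)$ variable and an independent $N(\theta,1)$ variable conditioned to be positive. All moments converge, locally uniformly in $(\beta,\theta)$, and the means tend to $(\beta,A(\theta))$. By the Poincar\'e--Miranda theorem we can choose $(\beta,\theta)\to(0,\theta(\alpha))$ so that $P_k$ has means exactly $(1-\mu)k$ and $\mu k$.

Given $\sigma$ and the edge counts, the degrees under $\mathbb P_0$ are independent Poisson variables conditioned on their totals in each group, whatever Poisson means are used. Hence under $\mathbb P$ they are independent samples from $P_k$ conditioned on those totals. Given the degrees, the half-edges are joined by three independent uniform matchings: one inside each group and one across.

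By the local limit theorem, the totals have probability $N^{-O(1)}$ under $P_k^{\otimes N}$. Deviations of empirical frequencies and moments have superpolynomially small probability, so under $\mathbb P$ these converge to those of $P_k$. It follows that the graph is simple with probability bounded away from zero \cite{Janson}. Any event whose probability tends to one under $\mathbb P$ therefore does so in the stable benchmark.

Under the unconditioned Poisson law, one vertex has $\kin\ge\kon$ with probability $\Phi(\theta)+o_k(1)$. The totals require each mean to shift by $(R+o_k(1))\sqrt k/2$, so they have probability $e^{-N(R^2/2+o_k(1))}$. By Bayes' rule, $\sigma$ is stable given the edge counts with probability $e^{-N(\Delta(\alpha)+o_k(1))}$. The edge counts are multinomial and have probability $e^{-N(\alpha^2/4+o_k(1))}$. Thus
\begin{equation}
N^{-1}\log\E_0Z=\log2-\alpha^2/4-\Delta(\alpha)+o_k(1).
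\label{eq:first}
\end{equation}
The limit is concave in $\alpha$. By the values in Sec.~3 it exceeds $0.125$ at $\alpha=1$ and at $\alpha=\as$, and hence in between.

\subsection*{2. Pairs of bisections and the proof of part (i)}

Fix $\alpha\in[1,\as]$ and $\epsilon>0$. Let $Z_\epsilon$ count the ordered pairs of admissible bisections with $|q|\ge\epsilon$. We claim that for some $\gamma>0$, all large $k$ and all large $N$,
\begin{equation}
\E_0Z_\epsilon\le e^{-2\gamma N}(\E_0Z)^2 .
\label{eq:second}
\end{equation}
For each $\sigma$ there are at most $e^{0.117N}$ bisections with $|q|>0.95$, so Eq.~\eqref{eq:first} disposes of those pairs. By the symmetry $\tau\to-\tau$ we may assume $\epsilon\le q\le0.95$.

A pair $\sigma,\tau$ divides the vertices into four cells $a=(\sigma_a,\tau_a)$. We call $\sigma_a\tau_a=\pm$ the class of the cell; its relative size is $\pi_a=p_\pm/2$. Write the fraction of half-edges that lie in $a$ and lead to $b$ as $e_{ab}=\pi_a\pi_b(1+w_{ab}/\sqrt k)$. There are $N^{O(1)}$ possible values of $(q,w)$. If the claim failed, there would be a sequence with $k\to\infty$, and $N$ growing as fast as we wish, along which a single value of $(q,w)$ contributes at least $e^{-o(N)}(\E_0Z)^2$. We bound this contribution by three factors.

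First, the number of pairs is at most $e^{N(2\log2-I(q))}$.

Second, the probability of $e$ is at most $N^{O(1)}e^{-mD(e\|\pi\otimes\pi)}$, where $D$ is the relative entropy. Hence $kD$ stays bounded along the sequence, and so does $w$. We pass to a subsequence on which $(q,w)$ converges. Then $mD/N\to\frac14\sum\pi_a\pi_bw_{ab}^2$. In cell $a$, the mean margins with respect to $\sigma$ and $\tau$ tend to
\[
\bar X_a=\sum_b\sigma_a\sigma_b\pi_bw_{ab},\qquad \bar X'_a=\sum_b\tau_a\tau_b\pi_bw_{ab}.
\]
Let $A_\pm$ be the average of $(\bar X_a+\bar X'_a)/2$ over the two cells of class $\pm$. Admissibility gives $A_\pm\ge0$ and $p_+A_++p_-A_-=\alpha$. Also $p_\pm A_\pm=\sum\pi_a\pi_b\sigma_a\sigma_bw_{ab}$, with $a$ and $b$ both ranging over that class. The Cauchy--Schwarz inequality then gives
\[
\tfrac14\sum_{a,b}\pi_a\pi_bw_{ab}^2\ge\tfrac14(A_+^2+A_-^2).
\]

Third, we bound the probability of stability given $e$. The numbers of half-edges leading from a vertex of $a$ to each cell $b$ are independent Poisson variables, conditioned on their sixteen totals being equal to their means. This conditioning event has probability $N^{-O(1)}$. On it, the centered margins sum to zero in every cell, so we may insert for each vertex a factor $e^{-R_\pm(\xi+\xi')}$. Here $\xi,\xi'$ are its two centered margins and $R_\pm\ge0$ depends only on the class. By the central limit theorem, $(\xi,\xi')$ tends to a standard normal pair with correlation $\pm q$. The probability that both bisections are stable is therefore at most
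\[
e^{o(N)}\prod_a\Omega_\pm(\bar X_a,\bar X'_a)^{N\pi_a},\qquad
\Omega_\pm(X,X')=\E\left[e^{-R_\pm(\xi+\xi')};\ \xi>-X,\ \xi'>-X'\right].
\]
The function $\Omega_\pm$ is symmetric, and it is log-concave because marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). So the product is at most $\prod_\pm\Omega_\pm(A_\pm,A_\pm)^{Np_\pm}$. If $A_\pm>0$, the choice $R_\pm=R(A_\pm)$ gives $\Omega_\pm(A_\pm,A_\pm)=e^{-J(A_\pm,\pm q)}$. If $A_\pm=0$, a large $R_\pm$ makes this factor as small as we like.

Multiplying the three factors and using Eq.~\eqref{eq:first}, we find that the contribution is at most $e^{-N(G-o(1))}(\E_0Z)^2$. By the Proposition this is a contradiction, which proves Eq.~\eqref{eq:second}.

Under $\mathbb P$ the graph has density $Z/\E_0Z$ with respect to $\mathbb P_0$. Therefore $\mathbb P(Z\le t\,\E_0Z)\le t$, which together with Eq.~\eqref{eq:first} gives the count in part (i). Given the graph, $\sigma$ is uniform among the admissible bisections. If $\tau$ is a second, independent such sample, then
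\[
\mathbb P(|q(\sigma,\tau)|\ge\epsilon)\le\mathbb P(Z\le e^{-\gamma N}\E_0Z)+e^{\gamma N}\frac{\E_0Z_\epsilon}{(\E_0Z)^2}\le2e^{-\gamma N}.
\]
Conditioning on simplicity does not change the law of $\sigma$ given the graph, so $\limsup_n\E q(\sigma,\tau)^2\le\epsilon^2$ in the stable benchmark. Let $\Gamma$ be the conditional mean of $\sigma\sigma^T$ given the graph. For any algorithm,
\[
\E q(\sigma,\hat\sigma)^2=N^{-2}\,\E\,\hat\sigma^T\Gamma\hat\sigma\le N^{-1}\E\|\Gamma\|_F\le\left(\E q(\sigma,\tau)^2\right)^{1/2}.
\]
This proves part (i), given the Proposition.

Finally, consider an output with any number of clusters and entropy $H$. By part (i), each cluster with at least $\epsilon N$ vertices is asymptotically split evenly by $\sigma$. The other clusters contain a fraction at most $H/\log(1/\epsilon)$ of the vertices. The normalized mutual information is thus at most $2\log2/\log(1/\epsilon)+o_k(1)$ in expectation, and $\epsilon$ is arbitrary.

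\subsection*{3. Estimates in one variable}

We use Sampford's inequalities \cite{Sampford}: $0<c<1$ and $dc/d\theta<0$. Direct differentiation gives $dR/d\theta=-c$ and $dA/d\theta=v$. In Secs.~3 and 4, primes on functions of $A$ denote derivatives in $A$. With $y=v'>0$ and $z=-y'$, we have
\begin{equation}
\begin{gathered}
\Delta'=-R,\qquad \Delta''=\frac cv,\qquad y=\frac Av-A-R=\frac{R(A^2-v)}{v},\\
vz=\frac{Ay}{v}-2c,\qquad vz'=\frac{y(3-4c)}{v}-\Big(2y+\frac Av\Big)z .
\end{gathered}
\label{eq:ode}
\end{equation}
In particular $v<A^2$. Consequently $y$ cannot be decreasing on an entire interval $(0,A)$, since $v$ would then grow at least linearly near $0$. Put $B_2=c^2/2$ and $B_3=(vy)^2/6$.

\medskip
\noindent\textbf{Lemma 1.} \emph{On $A>0$: (a) $y^2\le3/8$; (b) $B_2''\le0.52$; (c) $B_3'\le0.031$; (d) $\Delta''$ is convex.}

\smallskip
\noindent\emph{Proof.} (a) We have $\frac38(1+2v)-4c^2v=(4c-3)^2(2c+1)/8\ge0$. So if $y^2>3/8$, the polynomial $X^2/v-yX/c-1$ is negative at $X=2cv/y$. Its positive root is $A$, whence $A>2cv/y$ and $z>0$. Thus $y$ decreases wherever $y^2>3/8$. A violation at one point would then make $y$ decreasing on all of $(0,A)$, which is impossible.

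(b) Let $b=B_2''=y^2+cz$. Where $b>0.52$, part (a) gives $cz>1/7$, and hence $A/v>2c/y\ge16cy/3$. By Eq.~\eqref{eq:ode},
\[
vb'=-3vyz+cvz'\le y\left[\frac{c(3-4c)}{1-c}-z\Big(3-c+\frac{16c^2}{3}\Big)\right]\le y(1-7cz)<0 .
\]
A violation would again extend to $(0,A)$, and it would force $z>0$ there.

(c) Since $(vy)'=2c-(A+R)y$ and $A+R\ge2\sqrt c$,
\[
B_3'=\frac{vy}{3}\big(2c-(A+R)y\big)\le\frac{vc^2}{3(A+R)}\le\frac{(1-c)c^{3/2}}{6}<0.031 .
\]

(d) We have $\Delta''=1/v-1$ and $(1/v)''=u/v^3$, with $u=2y^2+vz$. At a zero of $u$, Eq.~\eqref{eq:ode} gives $u'=y(3+6y^2)/v>0$. If $u\le0$ at some $A$, then $1/v$ is concave on $(0,A)$. This contradicts $1/v>A^{-2}\to\infty$ at $0$. \hfill$\square$
\medskip

A star denotes the value at $A=\as$. To within $10^{-5}$,
\begin{equation}
\theta_*=1.08817,\quad c_*=\as-1=0.34427,\quad v_*=0.65573,\quad y_*=0.44965,\quad \Delta_*=0.11601 .
\label{eq:values}
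\end{equation}
The tangent to $\Delta''$ at $\as$ is
\[
L(A)=L_0+L_1(\as-A),\qquad L_0=c_*/v_*\approx0.52501,\quad L_1=y_*/v_*^2\approx1.0457 .
\]
We also need the functions
\[
\bar M=e^{0.015+1.05\Delta},\quad x=\frac{\Delta''}{L},\quad K=1.05\,\bar M\Big(1+1.05\frac{Rv}{A}\Big),\quad F_1=\frac{e^c}{1+c},\quad F_2=e^\Delta\big(2\Phi(A)-1\big).
\]
Table~\ref{tab} lists values obtained by direct substitution in the definitions.

\begin{table}[h]
\caption{Numerical input to the proof. The values of $x$ are rounded down, and those of $K,F_1,F_2$ are rounded up.\label{tab}}
\begin{ruledtabular}
\begin{tabular}{cccccccc}
$\theta$&$A$&$c$&$\Delta$&$x$&$K$&$F_1$&$F_2$\\ \hline
$\theta_*$&1.3443&0.3443&0.1160&1&1.362&1.050&0.923\\
$0.7$&1.1119&0.4580&0.1922&1.100&1.580&1.085&0.890\\
$0.5$&1.0092&0.5138&0.2393&1.207&1.724&1.105&0.873\\
$0.25$&0.8958&0.5786&0.3044&1.381&1.936&1.130&0.854\\
$0$&0.7979&0.6366&0.3748&1.597&2.183&1.155&0.837\\
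$-0.5$&0.6411&0.7315&0.5249&2.161&2.778&1.201&0.809\\
$-1$&0.5251&0.8009&0.6780&&&1.237&0.789\\
$-2$&0.3732&0.8857&0.9671&&&1.286&0.766\\
$-\infty$&0&1&$\infty$&&&1.360&
\end{tabular}
\end{ruledtabular}
\end{table}

Each tabulated function is monotone in $A$ on the range where we use it, so two consecutive rows bound it in between.
\begin{itemize}
\item $c$, $\Delta$ and $F_1$ are decreasing.
\item $x$ is decreasing for $A\le\as$. Indeed, with $t=\as-A$, both $(\Delta''-L)/t$ and $t/L$ are nonnegative and increase with $t$, the former by Lemma~1(d).
\item $K$ is decreasing for $A\ge0.62$, where $(\log(Rv/A))'=(y-A)/v-1/A<0$ by Lemma~1(a).
\item $F_2$ is increasing. Indeed $F_2'=Re^\Delta[2\varphi(A)/R-2\Phi(A)+1]$, and the bracket vanishes at $0$ and has derivative $2\varphi(A)y/R>0$.
\end{itemize}
The row $\theta=0.5$ and Lemma~1(a) also give $c(1)=R(1)\le0.52$ and $\Delta(1)\le0.2442$.

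The function $f(\xi)=e^{\Delta-R\xi}\,\mathbf 1_{\xi>-A}$ is the density, with respect to the standard normal law, of the truncated normal law shifted to mean zero. That law has variance $v$ and third central moment $dv/d\theta=vy$. Let $a_j$ be the coefficients of $f$ in the orthonormal Hermite basis. Mehler's formula gives
\begin{equation}
J(A,\rho)=2\Delta-\log M(\rho),\qquad M(\rho)=\E f(\xi)f(\xi')=1+B_2\rho^2+B_3\rho^3+\sum_{j\ge4}a_j^2\rho^j .
\label{eq:mehler}
\end{equation}
We control the tail of this series through its values at $\rho=\pm1$,
\[
M(1)=e^{R^2}\Phi(\theta-R)/\Phi(\theta)^2,\qquad M(-1)=e^\Delta F_2 .
\]

\noindent\textbf{Lemma 2.} \emph{(a) For $A\ge1$, $M(1)\le\bar M\exp[0.47\max(\Delta-\Delta_*,0)]$.}

\emph{(b) For $A\le\as$, $[M(1)+M(-1)]/2\le\bar M$.}

\emph{(c) For all $A>0$, $M(1)\le e^{0.06+1.4\Delta}$.}

\smallskip
\noindent\emph{Proof.} Let $\bar v\le v$ be the average of $v$, as a function of $\theta$, over $[\theta-R,\theta]$. The value of $\varphi/\Phi$ at $\theta-R$ is $R(2-\bar v)$. Substitution and differentiation give
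\begin{equation}
M(1)=\frac{e^{\Delta+c}}{2-\bar v}\le e^\Delta F_1,\qquad \frac{d\log M(1)}{d\Delta}=(1+c)\frac{\bar v}{v}.
\label{eq:M1}
\end{equation}

(a) At $\as$ we have $\log M(1)\approx0.13669$ and $\log\bar M\approx0.13681$. For $1\le A\le\as$ the derivative in Eq.~\eqref{eq:M1} is at most $1+c\le1.52$, which proves the claim there. Now let $A\ge\as$. Since $d\log v/d\theta=y\le0.62$, we have $\bar v/v\ge1-0.31R\ge1-0.24c$. The derivative is then at least $1.05$ as long as $c\ge0.07$, so $M(1)\le\bar M$ persists as $\Delta$ decreases. For $c\le0.07$ we use instead $\log F_1\le c^2/2<0.015$.

(b) By Eq.~\eqref{eq:M1} it suffices that $\log[(F_1+F_2)/2]\le0.015+0.05\Delta$. This holds for each pair of consecutive rows of the table, with $F_1$ read from the lower row and $F_2,\Delta$ from the upper one. The closest case is the last, $\log1.063<0.062<0.063$.

(c) For $A\ge\as$ this follows from (a). For $A\le\as$, the same reading of the table gives $\log F_1\le0.06+0.4\Delta$. \hfill$\square$

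\medskip
\noindent\textbf{Lemma 3.} \emph{Let $0\le t\le1$. The function $2\Delta-\log(1-t+te^{0.06+1.4\Delta})$ is convex in $A$. The function $U_t=2\Delta-\log(1-t+t\bar M)$ satisfies $U_t''\ge(2-1.6t)L$.}

\smallskip
\noindent\emph{Proof.} Both functions have the form $2\Delta-\log(1-t+tCe^{\kappa\Delta})$ with $C\ge1$. Put $\lambda=tCe^{\kappa\Delta}/(1-t+tCe^{\kappa\Delta})$. The second derivative is $(2-\ell)\Delta''$, where
\[
\ell=\kappa\lambda\Big(1+\kappa(1-\lambda)\frac{Rv}{A}\Big)\le\frac{(1+\kappa)^2}{4},
\]
because $Rv/A=cv/A^2<1$. For $\kappa=1.4$ this proves convexity.

For $U_t$ we obtain $\ell\le\min(1.051,tK)$. If $\theta\ge0.7$, then $K\le1.6$ and the claim follows from $\Delta''\ge L$. Otherwise $L>0$ and $x\ge1$, and we need
\[
[2-\min(1.051,tK)]\,x\ge2-1.6t .
\]
It is enough to check $t=1.051/K$, for which $0.949x+1.68/K\ge2$ suffices. For $-0.5\le\theta\le0.7$ this holds with $x$ read from the upper row and $K$ from the lower one; the four sums exceed $2.01$, $2.01$, $2.07$ and $2.11$. For $\theta\le-0.5$ we have $0.949x>2$. \hfill$\square$

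\subsection*{4. Proof of the Proposition}

Put $s=q^2$, $A_+=\alpha+(1-q)d$ and $A_-=\alpha-(1+q)d$. Then
\[
G=I(q)-\alpha qd+\tfrac12(1+s)d^2+\sum_\pm p_\pm J(A_\pm,\pm q)-2\Delta(\alpha),\qquad I(q)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)} .
\]

\emph{The case $d\le0$.} Equation~\eqref{eq:mehler} gives $M(\pm q)\le1-s+sM(1)$. By Lemma~2(c), Lemma~3 and Jensen's inequality,
\[
G\ge I(q)-s\big(e^{0.06+1.4\Delta(1)}-1\big)\ge s/2-0.495s>0 .
\]

\emph{The case $d>0$: reduction to two values of $\alpha$.} In Eq.~\eqref{eq:mehler} we bound $q^j$ by $s^2$ for $j\ge4$. For $\rho=-q$ we first drop the odd terms with $j\ge5$, which are nonpositive. This gives
\begin{align*}
M(q)&\le1-s^2+s^2M(1)+s(1-s)B_2+q^3(1-q)B_3,\\
M(-q)&\le1-s^2+s^2\,\frac{M(1)+M(-1)}{2}+s(1-s)B_2-q^3(1-q)B_3 .
\end{align*}
We use the first line at $A_+\ge\alpha$ and the second at $A_-\le\as$. In each line the last two terms have a nonnegative sum. For the second line this is because $vy\le cA$ implies $B_3\le B_2$ when $A^2\le3$. We apply Lemma~2(a,b) and the inequality $\log(X+Y)\le\log X+Y$, valid for $X\ge1$ and $Y\ge0$. With $V=U_{s^2}-s(1-s)B_2$, the result is
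\begin{align*}
J(A_+,q)&\ge V(A_+)-q^3(1-q)B_3(A_+)-\log\frac{1-s^2+s^2Q(\alpha)}{1-s^2+s^2\bar M(\alpha)},\\
J(A_-,-q)&\ge V(A_-)+q^3(1-q)B_3(A_-).
\end{align*}
Here $Q(\alpha)=\bar M(\alpha)e^{0.47(\Delta(\alpha)-\Delta_*)}$. The logarithm is nonnegative and accounts for the extra factor in Lemma~2(a). We could evaluate it at $\alpha$ because it increases with $\bar M$ and $\bar M(A_+)\le\bar M(\alpha)$. Note that $Q(\as)\le1.1467$ and $Q(1)\le1.394$.

By Lemmas~1(b) and 3, $V''$ is at least the affine function $(2-1.6s^2)L-0.52s(1-s)$. The Jensen gap of a cubic polynomial is half the variance, here $(1-s)d^2/2$, times its second derivative at $(A_-+\alpha+A_+)/3=\alpha-2qd/3$. Hence
\[
\sum_\pm p_\pm V(A_\pm)\ge V(\alpha)+\tfrac12(1-s)d^2\Big[(2-1.6s^2)\big(L(\alpha)+\tfrac23L_1qd\big)-0.52s(1-s)\Big].
\]
By Lemma~1(c),
\[
p_+B_3(A_+)-p_-B_3(A_-)\le qB_3(\alpha)+0.031(1-s)d .
\]

Let $t=\as-\alpha$. Lemma~1(b) gives $B_2(\alpha)\le c_*^2/2+0.155t+0.26t^2$. It also gives $c(\alpha)y(\alpha)\le c_*y_*+0.52t$, so that $y(\alpha)\le y_*+1.52t$. Together with $v(\alpha)\le v_*$ and Lemma~1(a), this yields $B_3(\alpha)\le0.0145+0.12t$. Setting $d=qr$ and collecting the terms, we obtain $G/s\ge g(\alpha,r)$, where
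\begin{align*}
g(\alpha,r)={}&\frac{I(q)}{s}-(1-s)\Big(\frac{c_*^2}{2}+0.155t+0.26t^2\Big)-\frac{\log[1-s^2+s^2Q(\alpha)]}{s}\\
&-s(1-q)(0.0145+0.12t)-\big[\alpha+0.031s(1-q)(1-s)\big]r\\
&+\frac{r^2}{2}\Big\{1+s+(1-s)\Big[(2-1.6s^2)\big(L(\alpha)+\tfrac23L_1sr\big)-0.52s(1-s)\Big]\Big\}.
\end{align*}
Since $\log Q$ is convex, $g$ is concave in $\alpha$. It remains to prove $g>0$ for all $r\ge0$ at $\alpha=1$ and at $\alpha=\as$.

\emph{The endpoint $\alpha=1$.} Here $L(1)\ge0.885$, so the expression in braces is at least $2+(1-s)(0.64-1.416s^2)\ge1.94$. As $s(1-q)\le4/27$, the terms containing $r$ sum to at least $-1.005^2/3.88>-0.261$. We also have $\log(1+0.394s^2)\le0.394s^2-0.06s^4$. Therefore
\begin{align*}
g&\ge\tfrac12+\tfrac{s}{12}+\tfrac{s^2}{30}+\tfrac{s^3}{56}-0.144(1-s)-0.394s+0.06s^3-0.009-0.261\\
&\ge0.086-0.167s+0.033s^2+0.077s^3 .
\end{align*}
This polynomial is convex on $[0,1]$. At $s=0.7$ it exceeds $0.011$ and its slope is smaller than $0.008$ in absolute value, so it is positive.

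\emph{The endpoint $\alpha=\as$.} Replace the logarithm in $g$ by its upper bound $0.1467s^2$, and call the result $g_*(r)$. Equation~\eqref{eq:star} implies that at $s=0$
\[
g_*(r)=\frac{1-c_*^2}{2}-(1+c_*)r+\frac{1+c_*}{2v_*}r^2=\frac{1+c_*}{2v_*}(r-v_*)^2 .
\]
This is the exact cancellation at the threshold. We may thus write $g_*(v_*)=sP$ and $\partial_rg_*(v_*)=sP_1$, where
\begin{align*}
P={}&\frac{I(q)-s/2}{s^2}+\frac{c_*^2}{2}-0.1467-(1-q)\big[0.0145+0.031v_*(1-s)\big]\\
&-\frac{v_*^2}{2}T+\frac{v_*y_*}{3}(1-s)(2-1.6s^2),\\
P_1={}&-0.031(1-q)(1-s)-v_*T+y_*(1-s)(2-1.6s^2),\\
T={}&2L_0-1+1.6L_0s(1-s)+0.52(1-s)^2 .
\end{align*}
For $r\ge0$ we have $\partial_r^2g_*\ge1+2L_0-sT\ge2-1.361\cdot\frac4{27}>1.79$. It therefore suffices to show that $P>sP_1^2/3.58$.

We insert the values \eqref{eq:values}, keep the series for $I$ through $s^6$, and use $1-q\le(1-s)(1-s/2)$. This gives
\[
P\ge P_0(s):=0.035-0.048s-0.119s^2+0.178s^3+0.007s^4 .
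\]
With an error below $10^{-4}$ in each coefficient,
\[
P_1=-0.0328+(1-s)\big[0.5583-0.2098s-0.7194s^2-0.031(1-q)\big].
\]
Hence $P_1\le0.526-0.768s$ for $s\le0.7$, and $P_1\le0.04$ for $s\ge0.6$. The bracket is at least $0.527-0.899s$, so $P_1\ge-0.072$ everywhere.

For $s\le0.59$ it follows that $|P_1|\le0.526-0.768s$, and
\[
P-\frac{sP_1^2}{3.58}\ge0.035-0.1253s+0.1066s^2+0.013s^3+0.007s^4 .
\]
The right side has second derivative at least $0.21$. At $s=1/2$ it exceeds $0.001$ and its slope is smaller than $0.006$ in absolute value, so it is positive. For $s\ge0.59$ the polynomial $P_0$ is increasing, and $P_0(0.59)>0.0026$, whereas $sP_1^2/3.58\le0.073^2/3.58<0.0015$. This completes the proof. \hfill$\square$

\subsection*{5. Proof of part (ii)}

The algorithm guesses the labels of a few \emph{seed} vertices and propagates each guess along paths. It then selects a guess using edges that were held out. Path counts as estimators go back to \cite{Massoulie,MNS}, revealed labels were studied in \cite{KMS}, and validation on held-out edges appears in \cite{HS}.

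Fix $\alpha>\as$ and write $c=c(\alpha)$. Since $1-\alpha+c<0$, the roots of $\zeta^2-\alpha\zeta+c$ satisfy $\zeta>1>\zeta_-\ge0$. The solution of Eq.~\eqref{eq:rec} has $W_j/\zeta^j\uparrow\omega:=\zeta/(\zeta-\zeta_-)$. Choose $\delta\in(0,1)$ with $u\zeta^2>1$, where $u=1-\delta$. Below, constants written $C$ depend only on $\alpha$ and $\delta$.

\emph{Path sums.} By Sec.~1 and the usual exploration of a configuration model \cite{Hofstad}, neighborhoods converge to a two-type branching tree, and vertex averages of bounded local functions converge in probability. The root has degree law $P_k$. A vertex reached by an edge of type $a\in\{in,out\}$ has law $P_k$ biased by $k_a$, with that edge removed.

Give internal edges the sign $+$ and external edges the sign $-$. The signed mean offspring matrix is
\[
\mathcal T_{ab}=\operatorname{sign}(b)\,\frac{\E k_ak_b-\mathbf 1_{a=b}\,\E k_a}{\E k_a}.
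\]
All degree covariances are $O(k)$, and $\operatorname{Var}(\kin-\kon)=k(1-c+o_k(1))$. Therefore
\[
\operatorname{tr}\mathcal T=\alpha\sqrt k+O(1),\qquad \det\mathcal T=k-\operatorname{Var}(\kin-\kon)+k\,o_k(1)=k(c+o_k(1)).
\]
Consider the expected signed number of descendants at depth $j$, divided by $k^{j/2}$. Below a vertex of either type, its values at $j=0,1$ tend to $1$ and $\alpha$. Below the root, its values at $j=1,2$ are $\alpha$ and $\E[(\kin-\kon)^2-\kin-\kon]/k\to\alpha^2-c$. By the Cayley--Hamilton theorem it tends to $W_j$ in all cases, for each fixed $j$.

\emph{The candidates.} Hold out each edge independently with probability $\delta$, and make each vertex a seed with probability $\eta$. For an assignment $\tau$ of signs to the seeds, let $\Psi_i(\tau)$ be the sum of $\tau_{i'}$ over the retained paths of length $l$ from $i$ to a seed $i'$, divided by $\eta(u\sqrt k\,\zeta)^l$. Let $\psi_i(\tau)$ be $\Psi_i(\tau)$ truncated to $[-C_0,C_0]$. We fix $C_0$, $\eta$ and $l$ below, in this order and independently of $k$.

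Let $b_i$ be the held-out degree of $i$, and let $\sqrt k\,h_i$ be its held-out internal degree minus its held-out external degree. Take $\tau$ to be the true labels. At the root $o$ of the tree,
\[
\E\,\sigma_o\Psi_o=W_l/\zeta^l+o_k(1),\qquad \E\,\sigma_oh_o\Psi_o=\delta W_{l+1}/\zeta^l+o_k(1).
\]
The second expression counts the paths of length $l+1$ whose first edge alone is held out.

To bound the variance of $\sigma_o\Psi_o$, reveal the retained tree one generation at a time. On average there are $(1+o_k(1))(uk)^j$ vertices at depth $j<l$. Their offspring numbers have variance at most $Ck$. Each child contributes to the conditional mean of $\sigma_o\Psi_o$ at most $C(u\sqrt k\,\zeta)^{-j-1}$ in absolute value. Adding the variance due to the choice of seeds, we obtain
\[
\operatorname{Var}(\sigma_o\Psi_o)\le C\sum_{j\ge0}(u\zeta^2)^{-j}+\eta^{-1}(u\zeta^2)^{-l}+o_k(1).
\]
Thus $\E\Psi_o^2\le C$ for large $k$ whenever $\eta(u\zeta^2)^l\ge1$. Also $\E h_o^4\le C$. By the H\"older and Chebyshev inequalities, truncation changes the two expectations above by at most $CC_0^{-1/2}$.

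For any vector $\psi$ put $\bar\psi=N^{-1}\sum\sigma_i\psi_i$ and $H=N^{-1}\sum\sigma_ih_i\psi_i$. Let $S_0=\delta\omega^2(2\zeta-\alpha)/8$, which is positive because $2\zeta-\alpha=\zeta-\zeta_-$. We can now fix $C_0$, independently of $\eta$, with the following property. For every $\eta$, all sufficiently large $l$ and then all large $k$, the true labels give
\begin{equation}
2\bar\psi H-\delta\alpha\bar\psi^2\ge4S_0
\label{eq:true}
\end{equation}
with probability tending to one.

\emph{The selection.} Let $B$ be the adjacency matrix of the held-out edges. The algorithm picks the $\tau$ for which $\psi(\tau)$ maximizes the score
\[
S(\psi)=\frac{1}{N\sqrt k}\left[\psi^TB\psi-\frac{(\sum_ib_i\psi_i)^2}{\sum_ib_i}\right].
\]
Condition on $\sigma$, the seeds, the retained graph and the held-out internal and external degrees. All candidates $\psi(\tau)$ are then fixed, while the held-out edges are still three uniform matchings.

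Let $X\pm X'$ be the sum of $\psi$ over the held-out internal half-edges of group $\pm$. Define $Y\pm Y'$ in the same way for the external half-edges, and put $\Lambda=\delta kn$. Up to $o(N)$, the conditional mean of the bracket in $S$ is
\[
\frac2\Lambda\left[\frac{X^2+X'^2}{1-\mu}+\frac{Y^2-Y'^2}{\mu}-(X+Y)^2\right]
=\frac2\Lambda\left[\frac{(\mu X-(1-\mu)Y)^2}{\mu(1-\mu)}+\frac{X'^2}{1-\mu}-\frac{Y'^2}{\mu}\right].
\]
The held-out degrees have empirical variance $O(k)$. By the Cauchy--Schwarz inequality, uniformly over $|\psi_i|\le C_0$,
\[
\mu X-(1-\mu)Y=O(N\sqrt k),\quad X'+Y'=\Lambda\bar\psi+O(N\sqrt k),\quad X'-Y'=\tfrac12N\sqrt k\,H,\quad |H|\le CC_0 .
\]
Inserting Eq.~\eqref{eq:mu}, we find that the conditional mean of $S(\psi)$ is $2\bar\psi H-\delta\alpha\bar\psi^2+O(k^{-1/2})$.

Switching the endpoints of two edges changes $\psi^TB\psi$ by at most $8C_0^2$. By Azuma's inequality for the exposure of the matchings, $S(\psi)$ deviates from its conditional mean by more than $S_0$ with probability at most $2\exp[-S_0^2N/(65C_0^4)]$. With probability tending to one there are at most $2^{2\eta N}$ candidates. We fix $\eta$ so small that the union bound over them tends to zero, and then we fix $l$.

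By Eq.~\eqref{eq:true}, the selected candidate has $2\bar\psi H-\delta\alpha\bar\psi^2\ge2S_0-O(k^{-1/2})\ge S_0$. Hence $|\bar\psi|\ge S_0/(2CC_0)$. Finally the algorithm draws independent signs $\hat\sigma_i$ with means $\psi_i/C_0$. Their overlap with $\sigma$ is $\bar\psi/C_0+o(1)$, which is bounded away from zero uniformly in large $k$. This proves part (ii). \hfill$\square$

\smallskip
The same argument, with $P_k$ a product of Poisson laws and $c=0$, shows that the unconditioned benchmark has a positive overlap in this limit for every $\alpha>1$.

\end{document}
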